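# A short proof that learning ends in the truth or in the information trap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berentsen, Bruegger and Loertscher (2008) study a myopic Bayesian government that is unsure which of two concave production functions is correct. They prove that its tax rate converges either to the full-information optimum or to the rate at which the two functions cross. We derive this theorem from one telescoping sum and a deterministic induction, without the martingale convergence theorem. The argument works for i.i.d. shocks with any everywhere positive density. Separately, for normal shocks, nonzero curvature at the crossing and a prior outside the trap, we show that both limits occur when the noise is large, and only the optimum when it is small.

*Keywords:* Bayesian learning, public goods, information trap, Hellinger affinity.

*JEL classification:* D83, H41.

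> *Truth emerges more readily from error than from confusion.*
>
> Francis Bacon (1620)

## 1 Introduction

A government that hesitates between two theories of the public sector may hope that experience will settle the matter. But its experience depends on its policy, and at some policy the two theories may predict the same outcome. Berentsen, Bruegger and Loertscher (2008), henceforth BBL, call such a policy an information trap. Their main theorem says that in their model a myopic Bayesian government converges either to the policy it would choose if it knew the truth or to the trap.

We give an elementary proof of this theorem. A telescoping sum shows that the product of two quantities tends to zero: the informativeness of today's policy, and the square root of *tomorrow's* odds on the false theory. This one fact yields both the existence of the limit and its possible values.

Three lines of earlier work are relevant. The first concerns incomplete learning, as in McLennan (1984), Easley and Kiefer (1988), Smith and Sørensen (2000) and Harrison, Keskin and Zeevi (2012). The usual method, which BBL follow, obtains a limit from the martingale convergence theorem and then shows that the limit is a stationary belief. Section 3.4 compares that method with ours.

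The second supplies our tools. Taking the square root of a likelihood ratio goes back to Kakutani (1948). The closest argument we know is the proof of Theorem 4 in Walker (2004). It uses the one-step identity (4) below, in a setting where the information per observation is bounded away from zero. Frick, Iijima and Ishii (2023) use powers of likelihood ratios to study learning in economic models. Bounding an expected sum by telescoping is familiar from Solomonoff (1978). What we add is the pairing of today's policy with tomorrow's odds, and the induction that this pairing allows.

The third asks whether an uninformative belief attracts with positive probability. Our supplementary Proposition 3 adapts the logarithmic stability criterion of Ellison and Fudenberg (1995) and Smith and Sørensen (2000). Loertscher and McLennan (2012) give conditions for such attraction in a Bayesian decision problem with an uninformative action.

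Section 2 sets out the model and Section 3 presents the theorem. Section 4 applies the same identity to experimentation, and Section 5 sums up. Proofs are collected in the Appendix, where the first two make up the whole proof of the theorem.

## 2 The model

We use the parts of BBL's model that govern the dynamics. A tax rate $\tau\in[0,1]$ gives the median household, whose income is $y$, the utility $(1-\tau)y+H(\tau)$. The production function $H$ is either $H_A$ or $H_B$. Both are twice differentiable and strictly concave. The corresponding optimal rates satisfy
$$H_A'(\tau_A)=H_B'(\tau_B)=y,\qquad 0<\tau_A<\tau_B<1 .$$
Write $I=[\tau_A,\tau_B]$ and $s=H_A-H_B$. The true function is $H_A$, and all probabilities and expectations are computed accordingly.

In period $t$ the government attaches probability $\alpha_t$ to $H_A$, starting from $\alpha_1\in(0,1)$. It chooses the rate $\tau_t$ that maximizes
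$$(1-\tau)y+\alpha_tH_A(\tau)+(1-\alpha_t)H_B(\tau). \tag{1}$$
It then observes $H_A(\tau_t)+\varepsilon_t$. The shocks are i.i.d. with density $\phi$, which is normal with mean zero and variance $\sigma^2>0$ unless stated otherwise. In terms of the odds $N_t=(1-\alpha_t)/\alpha_t$, Bayes' rule reads
$$N_{t+1}=N_t\,\frac{\phi(\varepsilon_t+s(\tau_t))}{\phi(\varepsilon_t)} . \tag{2}$$
In particular, $0<N_t<\infty$ for all $t$.

## 3 Dynamics and long-run policies

The odds can be read off the tax rate.

**Proposition 1** *The function $s$ is strictly decreasing on $I$, and*
$$n(\tau)=\frac{y-H_A'(\tau)}{H_B'(\tau)-y}$$
*is a continuous increasing bijection from $[\tau_A,\tau_B)$ onto $[0,\infty)$. In every period, $\tau_t\in(\tau_A,\tau_B)$ and $N_t=n(\tau_t)$.*

### 3.1 The idea

Suppose that the production functions cross at $\tilde\tau\in(\tau_A,\tau_B)$. The government chooses $\tilde\tau$ when its belief is $\tilde\alpha=1/(1+n(\tilde\tau))$, and then it learns nothing.

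Any other rate lowers the expected value of $\sqrt{N_t}$, and the total decline cannot exceed $\sqrt{N_1}$. We will deduce that, from some date on, a rate far from $\tilde\tau$ is always followed by a rate near $\tau_A$. But a rate near $\tau_A$ is itself far from $\tilde\tau$, so it is followed by another rate near $\tau_A$, and so on forever. A path that does not settle at the trap must therefore settle at the optimum.

### 3.2 The truth or the trap

The following is BBL's main theorem, their Proposition 2.

**Proposition 2** *Suppose that $H_A(\tilde\tau)=H_B(\tilde\tau)$ for some $\tilde\tau\in(\tau_A,\tau_B)$. Then, with probability one, (i) $\tau_t$ converges to a limit $\tau_\infty$, and (ii) $\tau_\infty\in\{\tilde\tau,\tau_A\}$. The belief $\alpha_t$ converges to $\tilde\alpha$ if $\tau_\infty=\tilde\tau$, and to $1$ if $\tau_\infty=\tau_A$.*

BBL express (ii) by calling $\{\tilde\tau,\tau_A\}$ the support of $\tau_\infty$. They mean that no other limit occurs: this is what they prove, and their Section 3.4 leaves open whether $\tilde\tau$ has positive probability. Section 3.3 below shows that it need not.

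BBL also note that their theorem holds for full-support shocks with a monotone likelihood ratio ranging from zero to infinity, and they treat functions that do not cross. Our proof covers both extensions, and it needs no condition on the likelihood ratio.

**Corollary 1** *Proposition 2 holds for every density $\phi$ that is positive on all of $\mathbb R$. For any such density, if $s$ has no zero in $I$, then $\tau_t\to\tau_A$ almost surely.*

### 3.3 Which limits occur

This subsection is a supplement and plays no part in the proof of Proposition 2. If $\alpha_1=\tilde\alpha$, then $\tau_t=\tilde\tau$ forever. For other priors we have the following.

**Proposition 3** *In the setting of Proposition 2, let the shocks be normal and let $\alpha_1\ne\tilde\alpha$.*

*(i) $\Pr(\tau_\infty=\tau_A)>0$.*

*(ii) Suppose also that $K=-\tilde\alpha H_A''(\tilde\tau)-(1-\tilde\alpha)H_B''(\tilde\tau)$ is positive. With $Z$ standard normal, put*
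$$c=\frac{\tilde\alpha(1-\tilde\alpha)\,s'(\tilde\tau)^2}{\sigma K},\qquad \lambda=E\log|1+cZ| .$$
*Then $\Pr(\tau_\infty=\tilde\tau)$ is positive if $\lambda<0$ and zero if $\lambda>0$. The former holds whenever $c\le 1/2$, and the latter whenever $c\ge3$.*

We make no claim about the probability of the trap when $K=0$ or $\lambda=0$.

For example, let $y=1$, $H_A(\tau)=5\tau-10\tau^2$ and $H_B(\tau)=3\tau-2\tau^2$. Then $\tau_A=1/5$, $\tilde\tau=1/4$, $\tau_B=1/2$, $\tilde\alpha=1/2$ and $c=1/(12\sigma)$. From any prior other than $1/2$, both limits have positive probability if $\sigma\ge1/6$, while the truth is learned almost surely if $\sigma\le1/36$. So Proposition 2 cannot be strengthened to say that both limits always occur.

### 3.4 The martingale argument

BBL show that $N_t$ is a martingale and invoke the martingale convergence theorem. In a separate lemma they exclude all limits other than $0$ and $n(\tilde\tau)$. To do so they construct shocks that push the odds out of a small interval, treat the two sides of $n(\tilde\tau)$ in turn, and take a countable cover by such intervals.

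For normal shocks the second step can be shortened. At any other limit, solving (2) for $\varepsilon_t$ would show that the shocks converge, and this event has probability zero. That is the shortest version of the usual argument known to us. It still rests on the martingale convergence theorem, and hence on an upcrossing inequality or a substitute. It also needs a second probabilistic argument to locate the limit.

The proof below needs neither. After one Gaussian integral, it uses only that a series of nonnegative terms with finite expected sum is almost surely finite. The rest is an induction along a fixed path.

## 4 Experimentation

BBL also let the government implement $\tau_t-\Delta$ or $\tau_t+\Delta$ according to an independent fair coin, where $\tau_t$ still maximizes (1). The implemented rate then replaces $\tau_t$ in (2). The one-step identity behind Proposition 2 settles this case too.

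**Proposition 4** *Let $0<\Delta<\min\{\tau_A,1-\tau_B\}$, and suppose that $H_A$ and $H_B$ agree at no more than one positive rate. Then, under experimentation, $\alpha_t\to1$ almost surely.*

BBL report simulations in which the trap survives for very small $\Delta$. Under the assumptions of Proposition 4, such runs can reflect slow learning but not a different limit. Harrison, Keskin and Zeevi (2012) obtain a related result for a seller who keeps away from an uninformative price.

## 5 Conclusions

In BBL's model, the expected square root of the odds on the false theory falls whenever policy is informative, and it cannot fall below zero. Since the full-information optimum is itself informative, this is enough to make policy converge to that optimum or to the trap. The shape of the shock density matters only for the further question of how likely each limit is.

## Appendix

**Proof of Proposition 1** On $(\tau_A,\tau_B)$, strict concavity gives $H_A'<y<H_B'$, so $s'<0$. Across $I$, the numerator of $n$ rises continuously and strictly from zero, while the denominator falls continuously to zero. So $n$ is a bijection as claimed. The equation $n(\tau)=N_t$ therefore has a solution in $(\tau_A,\tau_B)$, and this equation is the first-order condition for the strictly concave objective (1). ∎

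**Proof of Proposition 2** Put $R_t=\sqrt{N_t}$ and
$$\rho(\tau)=\int\sqrt{\phi(e)\,\phi(e+s(\tau))}\,de,\qquad k(\tau)=\frac1{\rho(\tau)}-1 . \tag{3}$$
Completing the square gives $\rho(\tau)=\exp(-s(\tau)^2/8\sigma^2)$. Hence $k$ is continuous and nonnegative, and by Proposition 1 its only zero in $I$ is $\tilde\tau$.

*The sum.* The shock $\varepsilon_t$ is independent of the past, which determines $\tau_t$ and $R_t$. So (2) gives
$$E[R_{t+1}\mid \varepsilon_1,\dots,\varepsilon_{t-1}]=\rho(\tau_t)R_t . \tag{4}$$
In particular, $E[R_t]\le R_1$ for all $t$. Dividing (4) by $\rho(\tau_t)$ and taking expectations, we get
$$E[k(\tau_t)R_{t+1}]=E[R_t]-E[R_{t+1}].$$
Summing over $t$ yields $E\sum_t k(\tau_t)R_{t+1}\le R_1$. The series is therefore finite almost surely, and its terms tend to zero:
$$k(\tau_t)\sqrt{n(\tau_{t+1})}\longrightarrow0 . \tag{5}$$

*The induction.* Fix a path on which (5) holds and $\tau_t$ does not converge to $\tilde\tau$. Take any $\delta>0$ so small that $2\delta<\tilde\tau-\tau_A$ and that $|\tau_t-\tilde\tau|\ge\delta$ infinitely often.

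The function $k$ is bounded away from zero on $\{\tau\in I:|\tau-\tilde\tau|\ge\delta\}$, and $n$ is bounded away from zero on $[\tau_A+\delta,\tau_B)$. Thus, for all large $t$,
$$|\tau_t-\tilde\tau|\ge\delta\quad\Longrightarrow\quad\tau_{t+1}<\tau_A+\delta\quad\Longrightarrow\quad|\tau_{t+1}-\tilde\tau|\ge\delta ,$$
where the first implication follows from (5) and the second from $2\delta<\tilde\tau-\tau_A$. The premise holds at arbitrarily late dates. By induction, $\tau_A<\tau_t<\tau_A+\delta$ from some date on. As $\delta$ can be arbitrarily small, $\tau_t\to\tau_A$.

The claim about beliefs follows from $\alpha_t=1/(1+n(\tau_t))$. ∎

**Proof of Corollary 1** Normality served only to show that $k$ is continuous and nonnegative and has the same zeros as $s$. For any positive density, $\rho>0$ and
$$1-\rho(\tau)=\tfrac12\int\Big(\sqrt{\phi(e+s(\tau))}-\sqrt{\phi(e)}\Big)^2de .$$
The right side is continuous in $\tau$, because translation is continuous in $L^2$. It vanishes exactly when $s(\tau)=0$, because a probability density cannot be periodic. So $k$ keeps these properties.

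If $s$ has no zero in $I$, then $k$ is bounded away from zero on $I$. The derivation of (5) is unchanged, so $n(\tau_t)\to0$ and $\tau_t\to\tau_A$. ∎

**Proof of Proposition 3** Let $\tilde N=n(\tilde\tau)$, $x_t=\log(\tilde N/N_t)$ and $d(x)=s\big(n^{-1}(\tilde Ne^{-x})\big)/\sigma$. Equation (2) becomes
$$x_{t+1}=x_t+\tfrac12d(x_t)^2+d(x_t)\,\varepsilon_t/\sigma . \tag{6}$$
The function $d$ vanishes only at $0$, and $x_1\neq0$. So $x_2$ is a nondegenerate normal variable, and almost surely no $x_t$ equals zero. Let $T=\{\tau_\infty=\tilde\tau\}$. By Proposition 2, almost surely $x_t\to0$ on $T$ and $x_t\to\infty$ off $T$.

(i) Fatou's lemma and (4) give $\sqrt{\tilde N}\,\Pr(T\mid x_2)\le R_2$, that is, $\Pr(T\mid x_2)\le e^{-x_2/2}$. Since $x_2>0$ with positive probability, $\Pr(T)<1$.

(ii) At $\tilde\tau$, the first-order condition gives $y-H_A'=(1-\tilde\alpha)|s'|$ and $H_B'-y=\tilde\alpha|s'|$. Hence $n'/n=K/(\tilde\alpha(1-\tilde\alpha)|s'|)$ there, and $d'(0)=c>0$. By (6), given $x_t=x\neq0$, the ratio $x_{t+1}/x$ is normal. Its mean tends to $1$ and its standard deviation tends to $c$ as $x\to0$.

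The function $p\mapsto E|1+cZ|^p$ is finite and differentiable for $p>-1$, with value $1$ and slope $\lambda$ at zero. If $\lambda\ne0$, we can therefore fix $p>-1$ with $p\lambda<0$ and $E|1+cZ|^p<1$. The $p$th absolute moment of a nondegenerate normal variable is continuous in its mean and variance. So there are $\delta>0$ and $\theta\in(0,1)$ such that
$$E\big[|x_{t+1}|^p\mid x_t=x\big]\le\theta|x|^p\qquad\text{for }0<|x|<\delta .$$
Fix a date $u$ and condition on $x_u=x$, where $0<|x|<\delta$. For $j\geq 1$, let $S_j$ be the event that $x_u,\dots,x_{u+j-1}$ all lie in $(-\delta,\delta)$. Iterating the last inequality gives
$$E\big[|x_{u+j}|^p\,\mathbf 1_{S_j}\big]\le\theta^j|x|^p . \tag{7}$$

If $\lambda>0$, then $p<0$, and (7) gives $\Pr(S_{j+1})\le\theta^j(|x|/\delta)^p\to0$. Almost surely, then, there is no date after which the process stays in $(-\delta,\delta)$. Hence $\Pr(T)=0$.

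If $\lambda<0$, then $p>0$, and (7) gives $\Pr(S_j\setminus S_{j+1})\le\theta^j(|x|/\delta)^p$. The probability of ever leaving $(-\delta,\delta)$ is thus at most $(|x|/\delta)^p\,\theta/(1-\theta)$, which is below one for small $|x|$. Take $u=2$. Since $x_2$ has a positive density, the process is bounded with positive probability. Hence $\Pr(T)>0$.

It remains to sign $\lambda$. The symmetry of $Z$ and the inequality $\log|1-v|\le-v+v^2$ for $v\ge0$ give
$$2\lambda=E\log|1-c^2Z^2|\le-c^2+3c^4,$$
which is negative for $0<c\le1/2$. Since the density of $Z$ is below $1/2$,
$$\lambda=\log c+E\log|Z+1/c|\ \ge\ \log c+\tfrac12\int_{-1}^1\log|v|\,dv=\log c-1,$$
which is positive for $c\ge3$. ∎

**Proof of Proposition 4** For $\tau\in I$, at most one of the rates $\tau\pm\Delta$ is a zero of $s$. By continuity and compactness,
$$\theta=\max_{\tau\in I}\tfrac12\big(\rho(\tau-\Delta)+\rho(\tau+\Delta)\big)<1 .$$
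Applying the computation in (4) to the implemented rate and averaging over the coin gives $E[R_{t+1}]\le\theta E[R_t]$. Thus $E\sum_tR_t<\infty$, and $R_t\to0$ almost surely. ∎

## References

Bacon, F. (1620): *Novum Organum*, Book II, Aphorism 20.

Berentsen, A., E. Bruegger, and S. Loertscher (2008): "Learning, Public Good Provision, and the Information Trap," *Journal of Public Economics*, 92, 998–1010. Statements and numbering are cited from Working Paper 371, Institute for Empirical Research in Economics, University of Zurich.

Easley, D., and N. M. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

Ellison, G., and D. Fudenberg (1995): "Word-of-Mouth Communication and Social Learning," *Quarterly Journal of Economics*, 110, 93–125.

Frick, M., R. Iijima, and Y. Ishii (2023): "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, 90, 781–814.

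Harrison, J. M., N. B. Keskin, and A. Zeevi (2012): "Bayesian Dynamic Pricing Policies: Learning and Earning under a Binary Prior Distribution," *Management Science*, 58, 570–586.

Kakutani, S. (1948): "On Equivalence of Infinite Product Measures," *Annals of Mathematics*, 49, 214–224.

Loertscher, S., and A. McLennan (2012): "Some People Never Learn, Rationally," working paper, University of Melbourne and University of Queensland.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

Solomonoff, R. J. (1978): "Complexity-Based Induction Systems: Comparisons and Convergence Theorems," *IEEE Transactions on Information Theory*, 24, 422–432.

Walker, S. (2004): "New Approaches to Bayesian Consistency," *Annals of Statistics*, 32, 2028–2043.
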